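# Estimating a Binomial Parameter: Can Any Selection Criterion Make Robust Bayes Real Bayes?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A family of priors for a Binomial$(n,\theta)$ parameter gives an interval of Bayes estimates at each observation. Zen and DasGupta showed that for several families the midpoints form an admissible rule, and they suspected that no single method of selection always works well. We determine how far admissibility can be extended by changing the method.

A criterion that uses only the interval and the observation can be admissible for every family if and only if $n\le3$. A criterion that uses only the set of posteriors, uniformly continuously in the Wasserstein metric, can be admissible for every family if and only if $n\le2$. If it may also use the observation, it still fails for every $n\ge6$. For pairs of symmetric unimodal priors, the least sensitivity of an admissible criterion to total variation changes in the posteriors is $e^{\Theta(n)}$, for every fixed Hölder exponent in $(0,1]$. Finally, for $n\ge3$, insisting on admissibility multiplies the minimax posterior regret by a factor whose supremum over families is exactly 4.

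## 1. Introduction

**1.1. The Basic Problem.** A robust Bayesian who must report one estimate chooses it from those given by the priors in a family $\Gamma$. Zen and DasGupta (1993) asked whether these choices, made at every sample point, form a Bayes rule, whether its prior lies in $\Gamma$, and whether the rule is at least admissible. In the Binomial problem they proved that the midpoint is admissible for all $n$ for two families, and for $n\le4$ for two others. For the family of all symmetric priors it is inadmissible when $n\ge3$.

One may hope that a better criterion would work for every family, or at least for every family of symmetric unimodal priors. In their Section 1.2, Zen and DasGupta express doubt that a universally good method exists. We prove lower bounds that make this doubt precise.

**1.2. The Selection Criteria.** Let $X\sim\mathrm{Bin}(n,\theta)$, $n\ge1$, with squared error loss. Priors are probability measures on $(0,1)$ unless stated otherwise. Write $\pi|x$ for the posterior and $\delta_\pi(x)$ for its mean. For a nonempty family $\Gamma$, put
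$$\Gamma|x=\{\pi|x:\pi\in\Gamma\},\qquad L(x)=\inf_{\pi\in\Gamma}\delta_\pi(x),\qquad U(x)=\sup_{\pi\in\Gamma}\delta_\pi(x).$$
A *criterion* for sample size $n$ assigns to each $\Gamma$ a rule $\delta_\Gamma$ with $L\le\delta_\Gamma\le U$. It is *admissible* if every $\delta_\Gamma$ is admissible. Families are unordered sets, and a *pair* is a family with at most two members. No consistency between different sample sizes is required.

Let $W$ be the Wasserstein distance of order one, and let $d(P,Q)=\sup_A|P(A)-Q(A)|$. Both extend to sets of distributions as Hausdorff distances. We call a criterion

- an *interval criterion* if $\delta_\Gamma(x)$ is an arbitrary function of $x$, $L(x)$ and $U(x)$;
- *conditional* if $\delta_\Gamma(x)=S(\Gamma|x)$, with the same function $S$ for all $x$;
- *stable* if, for each $x$, $\delta_\Gamma(x)$ is a $W$-uniformly continuous function of $\Gamma|x$.

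Stability is a requirement in the spirit of Hampel (1971). The midpoint has all three properties. The conditional $\Gamma$-minimax action, which minimizes the largest posterior expected loss, is conditional and stable. See DasGupta and Studden (1989) and Betrò and Ruggeri (1992) for this criterion.

**1.3. Discussion of Earlier Work.** Ríos Insua, Ruggeri and Vidakovic (1995) and Jafari Jozani and Jafari Tabrizi (2013) showed that the posterior regret action is Bayes within convex or suitably connected families. In general their prior depends on the observation, so admissibility does not follow. Lim and Park (2026) study the related conflict between ex ante and conditional optimality.

Our negative results are closest in spirit to those on pooling opinions; see Genest, McConway and Schervish (1986), Russell, Hawthorne and Buchak (2015), and Dietrich (2019). There a pooled distribution is required to commute with updating on a rich class of likelihoods or events. Here only a point estimate is selected, there is one experiment of fixed size, and only admissibility is required. Our starting point is Johnson's (1971) characterization of admissible Binomial estimates, in the moment form used by Skibinsky and Rukhin (1989).

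**1.4. Description of Results.** Admissible interval criteria exist exactly for $n\le3$, and we give one explicitly (Theorem 2.2.1). Admissible criteria that are stable and conditional exist exactly for $n\le2$. Stability alone is incompatible with admissibility for $n\ge6$ (Theorem 2.3.1). These results allow priors of arbitrary shape.

The main quantitative result, Theorem 2.4.1, concerns Zen and DasGupta's class $\Gamma_2$ of priors symmetric and unimodal about $\frac12$. They proved that the midpoint for the whole of $\Gamma_2$ is Bayes for every $n$. We show that a criterion that is admissible on all pairs from $\Gamma_2$ must have sensitivity exponential in $n$, and that exponential sensitivity suffices. The midpoint, by comparison, has sensitivity at most 1. Section 3 gives the cost of admissibility in posterior regret, with no continuity assumption.

The families that establish these lower bounds may depend on $n$ and on the criterion.

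## 2. Main Results

**2.1. Admissible Rules.** Johnson (1971) proved that $\delta$ is admissible if and only if there are integers $-1\le r<s\le n+1$ and a probability $\nu$ on $[0,1]$ with $\nu((0,1))>0$ such that $\delta(x)=0$ for $x\le r$, $\delta(x)=1$ for $x\ge s$, and
$$\frac{\delta(x)}{1-\delta(x)}=\frac{M_{x+1}}{M_x}\quad(r<x<s),\qquad M_x=\int\theta^{x-r-1}(1-\theta)^{s-x}\,d\nu. \tag{2.1}$$
We record some standard consequences. Inequality (2.2) is (2.17) of Zen and DasGupta.

**Lemma 2.1.1.**

(a) In (2.1), $\sum_{r<x\le s}c_xM_x\ge0$ whenever $\sum_{r<x\le s}c_xt^x\ge0$ for all $t>0$.

(b) An admissible rule is nondecreasing, and any four consecutive values satisfy
$$(\delta_1-\delta_0)(1-\delta_1)(\delta_3-\delta_2)\delta_2\ge\delta_0(1-\delta_3)(\delta_2-\delta_1)^2. \tag{2.2}$$
In particular, admissible rules and their limits satisfy
$$0<\delta_0=\delta_1<\delta_2\ \Longrightarrow\ \delta_3=1. \tag{2.3}$$

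(c) A limit of Bayes rules, for priors on $[0,1]$ that charge $(0,1)$, is admissible.

**Proof:** For (a), put $t=\theta/(1-\theta)$ under the integral. By (a), the Hankel matrices $(M_{x+i+j})_{i,j}$ are nonnegative definite. Order two gives monotonicity. Order three, on taking the Schur complement of the central entry, gives
$$(R_1-1)(R_3-1)\ge(1-R_2^{-1})^2, \tag{2.4}$$
where $R_i$ is the odds of $\delta_i$ divided by the odds of $\delta_{i-1}$. This is (2.2). If $\delta_0=0$ or $\delta_3=1$, then (2.2) follows from monotonicity.

For (c), let $\delta_{\pi_k}\to\delta$. Let $r$ be the last point where $\delta=0$ and $s$ the first where $\delta=1$, with defaults $-1$ and $n+1$. If $s\le r+2$, a point mass $\nu$ works. Otherwise normalize $\theta^{r+1}(1-\theta)^{n-s+1}d\pi_k$ to a probability $\nu_k$, and take a weak subsequential limit $\nu$. The numbers $M_x(\nu_k)$ sum to 1 with binomial weights, and their successive ratios have finite positive limits. Hence the $M_x(\nu)$ are positive and satisfy (2.1). Also $M_{r+2}(\nu)>0$ gives $\nu((0,1))>0$. ∎

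**Remark:** Adding atoms at 0 and 1 to a prior lowers $\delta_\pi(0)$ and raises $\delta_\pi(n)$ by any desired amounts within $(0,1)$, and leaves the other values unchanged. Starting from a point mass and using (c), we see that every nondecreasing rule with values in $[0,1]$ is admissible when $n\le2$. The midpoint is therefore an admissible criterion for $n\le2$.

We write $\mu_\pi(x)=\int\theta^x(1-\theta)^{n-x}d\pi$. For $x<n$,
$$\mu_\pi(x)\,\delta_\pi(x)=\int\theta^{x+1}(1-\theta)^{n-x}d\pi=\mu_\pi(x+1)\,\bigl(1-\delta_\pi(x+1)\bigr). \tag{2.5}$$

**2.2. Interval Criteria.** Let $H(a,b)=2ab/(a+b)$, with $H(0,0)=0$.

**Theorem 2.2.1.** An admissible interval criterion exists if and only if $n\le3$. For $n=3$ the following one is admissible and stable:
$$\delta(0)=L(0),\quad\delta(1)=H\bigl(L(1),U(1)\bigr),\quad\delta(2)=1-H\bigl(1-L(2),1-U(2)\bigr),\quad\delta(3)=U(3).$$

The construction rests on the following lemma.

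**Lemma 2.2.2.** If $\Gamma$ is finite and $0\le j<n$, some mixture $\pi$ of its members satisfies
$$\delta_\pi(j)=H\bigl(L(j),U(j)\bigr),\qquad1-\delta_\pi(j+1)=H\bigl(1-L(j+1),1-U(j+1)\bigr).$$

**Proof:** Rescale the members so that the integral in (2.5) equals 1 at $x=j$. On their convex hull,
$$\left(\frac1{\delta_\pi(j)},\ \frac1{1-\delta_\pi(j+1)}\right)=\bigl(\mu_\pi(j),\mu_\pi(j+1)\bigr)$$
is linear in $\pi$. It remains to note that a compact convex planar set contains the center of its bounding box. This is clear for a degenerate box. Otherwise scale the box to $[-1,1]^2$. If the origin is missing, some form $au+bv$ is positive on the set, say with $|a|\ge|b|$. A point of the set with $u=-\operatorname{sign}a$ contradicts this. ∎

**Proof of Theorem 2.2.1:** The midpoint settles $n\le2$. For $n=3$ and finite $\Gamma$, apply the lemma with $j=1$ and add atoms at 0 and 1. This shows that the displayed rule is Bayes. For general $\Gamma$, approximate $L$ and $U$ by finite subfamilies and use Lemma 2.1.1(c). Stability holds because $L(x)$ and $U(x)$ are 1-Lipschitz in $W$ and $H$ is continuous on $[0,1]^2$.

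Now let $n\ge4$, and write $y_x=\operatorname{logit}\delta(x)$. For $y=(y_1,y_2,y_3)$ with $y_1<y_2<y_3$, inequality (2.4) says that $y_0\le\phi(y)$ and $y_4\ge\psi(y)$, where
$$\phi(y)=y_1-\log\left(1+\frac{(1-e^{y_1-y_2})^2}{e^{y_3-y_2}-1}\right),\qquad\psi(y)=y_3+\log\left(1+\frac{(1-e^{y_2-y_3})^2}{e^{y_2-y_1}-1}\right).$$

Conversely, any finite $y_0,\dots,y_4$ satisfying both inequalities strictly come from a prior. Indeed, put $M_0=1$ and $M_{x+1}=e^{y_x}M_x$. The matrices $(M_{i+j})$ and $(M_{i+j+1})$, $0\le i,j\le2$, are then positive definite. By Gaussian quadrature, $M_0,\dots,M_5$ are the moments of a three-point measure $\omega$ on $(0,\infty)$; see Karlin and Studden (1966). Transfer $\omega$ to $(0,1)$ by $t=\theta/(1-\theta)$, and take $d\pi\propto(1-\theta)^{-n-1}d\omega$.

At $y^*=(-\log2,0,\log2)$, differentiation gives
$$\nabla\phi=\tfrac15(7,-4,2),\qquad\nabla\psi=\tfrac15(2,-4,7).$$
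Suppose an admissible interval criterion exists. For $x=1,2,3$, when the interval has logit endpoints $y_x^*$ and $y^*_x+w$, write the selected logit as $y^*_x+w\lambda_x(w)$. Thus $0\le\lambda_x\le1$.

For small $h>0$, consider the box
$$y=y^*+5h(\xi_1/7,\ \xi_2/4,\ \xi_3/2),\qquad\xi\in[0,1]^3.$$
On it, $\phi(y)=\phi(y^*)+h(\xi_1-\xi_2+\xi_3)+O(h^2)$. Let $\Gamma$ consist of all priors with $y$ in this box and $y_0\ge\phi(y^*)+0.9h$. By the converse just proved, members of $\Gamma$ attain $\xi=(1,0,0)$, $(0,0,1)$ and $(1,1,1)$. The intervals at $x=1,2,3$ are therefore exactly the sides of the box. The selected rule satisfies $\phi(y)\ge y_0\ge\phi(y^*)+0.9h$, so
$$\lambda_1(5h/7)-\lambda_2(5h/4)+\lambda_3(5h/2)\ge0.8. \tag{2.6}$$

Repeat this with the box $y^*+5h(\xi_1/2,\xi_2/4,\xi_3/7)$ and the constraint $y_4\le\psi(y^*)+0.1h$. Now $(0,0,0)$, $(1,1,0)$ and $(0,1,1)$ are attained, and we get
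$$\lambda_1(5h/2)-\lambda_2(5h/4)+\lambda_3(5h/7)\le0.2. \tag{2.7}$$
Put $D=\lambda_1-\lambda_3$. Subtracting (2.7) from (2.6) gives $D(2w/7)\ge D(w)+0.6$ for all small $w$. Four iterations contradict $|D|\le1$. ∎

**2.3. Stable Criteria.** We now let the criterion examine the entire posterior distributions.

**Theorem 2.3.1.**

(a) An admissible, stable, conditional criterion exists if and only if $n\le2$.

(b) An admissible stable criterion exists for $n\le3$. None exists for $n\ge6$.

(c) A stable criterion on pairs, whose rule is always Bayes for a mixture of the two priors, exists if and only if $n=1$.

The negative assertions in (a) and (b) hold even for criteria defined only on pairs.

**Proof:** Existence follows from the midpoint, from Theorem 2.2.1, and from Lemma 2.2.2 with $j=0$, respectively.

Consider a stable admissible criterion on pairs. Every distribution with compact support in $(0,1)$ is a posterior at every $x$. Hence the map $(\pi|x,\pi'|x)\mapsto\delta_{\{\pi,\pi'\}}(x)$ extends uniquely to a continuous symmetric function $S_x$ of two distributions on $[0,1]$. Write $\langle a\rangle$ for the point mass at $a$, and put
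$$f_x(a,b)=S_x(\langle a\rangle,\langle b\rangle).$$
This number lies between $a$ and $b$ and is nondecreasing in $x$. Both facts hold for $a,b\in(0,1)$, and extend by continuity.

For $0\le j<n$ and $b\in(0,1)$, define the prior
$$Q_{b,j,\eta}\propto\eta^{\,n-j-1/2}\langle b\rangle+\langle1-\eta\rangle. \tag{2.8}$$
As $\eta\to0$, its posterior tends to $\langle b\rangle$ for $x\le j$ and to $\langle1\rangle$ for $x>j$.

Let $n\ge3$. Apply the criterion to $\{\langle a\rangle,Q_{b,1,\eta}\}$ and let $\eta\to0$. For all $a,b\in(0,1)$, the vector
$$V(a,b)=\bigl(f_0(a,b),\ f_1(a,b),\ f_2(a,1),\ f_3(a,1)\bigr)$$
is then nondecreasing and satisfies (2.3).

Consider the open set $J=\{a\in(0,1):f_3(a,1)<1\}$. For $a\in J$, applying (2.3) to $V(a,a)$ gives $f_2(a,1)=a$. If $J$ is nonempty, choose $b<a$ in $J$. The vector $V(b,a)$ is nondecreasing with third entry $b$, so $f_0(a,b)=f_1(a,b)=b$. Then
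$$V(a,b)=(b,\ b,\ a,\ f_3(a,1))$$
violates (2.3). So $J$ is empty, and continuity gives $f_3(0,1)=1$.

The reflection $(\theta,x)\mapsto(1-\theta,n-x)$ gives $f_{n-3}(0,1)=0$. For a conditional criterion all the $f_x$ coincide, which proves (a). For $n\ge6$ we have $3\le n-3$, which contradicts monotonicity and proves (b).

For (c), let $n\ge2$ and suppose $f_0(a,b)\ne a$, where $a,b\in(0,1)$. In the mixture chosen for $\{\langle a\rangle,Q\}$, with $Q=Q_{b,0,\eta}$, the posterior weight of $Q$ at $x=0$ stays away from zero as $\eta\to0$. Since $\mu_Q(1)/\mu_Q(0)\to\infty$, its weight at $x=1$ tends to 1. Thus $f_1(a,1)=1$.

For distinct $a,b$, the symmetric value $f_0(a,b)$ differs from at least one of them. So $f_1(a,1)=1$ for all but at most one $a\in(0,1)$, and therefore $f_1(0,1)=1$. Reflection gives $f_{n-1}(0,1)=0$, contradicting monotonicity. ∎

**Remark:** The proofs of (a) and (b) use only the closed conditions in Lemma 2.1.1(b). A stable criterion that satisfies them on a weakly dense set of pairs satisfies them on all pairs. The failing pair can therefore be taken to have positive polynomial densities.

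**2.4. The Family $\Gamma_2$.** For a criterion on pairs from $\Gamma_2$, and $0<\alpha\le1$, define its *sensitivity* $\Lambda_\alpha\in[0,\infty]$ as the least constant such that
$$|\delta_\Gamma(x)-\delta_{\Gamma'}(x)|\le\Lambda_\alpha\,d(\Gamma|x,\Gamma'|x)^\alpha$$
for all $x$ and all distinct pairs $\Gamma,\Gamma'\subset\Gamma_2$. The criterion may use $n$, $x$ and the priors in any way.

**Theorem 2.4.1.** For each $\alpha\in(0,1]$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$, every admissible criterion on pairs from $\Gamma_2$ has
$$\Lambda_\alpha\ge e^{cn}.$$
Conversely, for every $n$ there is a criterion on these pairs with $\Lambda_\alpha\le(n+1)4^n$ for all $\alpha\in(0,1]$, whose rule is always Bayes for a mixture of the two priors.

We need two lemmas. The first says that if an admissible rule leaves a nearly constant admissible rule at exponential rate $\rho$, it cannot settle at a logit level appreciably above the old one unless that level is higher by nearly $\rho$ or more.

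**Lemma 2.4.2.** Let $0<\gamma<\rho$. There are $\varepsilon>0$ and integers $N\ge3$ and $m_0$, depending only on $\gamma$ and $\rho$, with the following property. Let $f$ and $g$ be the logits of two admissible rules with values in $(0,1)$. Let $m\ge m_0$ and $k$ be integers with $Nm\le k\le n-Nm$, and suppose that

1. $|f(x)-\sigma|\le\varepsilon$ for $|x-k|\le Nm$;
2. $|g(x)-f(x)|\le e^{-\rho(k-m-x)}$ for $k-Nm\le x\le k-m$;
3. $|g(x)-\sigma'|\le\varepsilon$ for $k+m\le x\le k+3m$.

Then $\sigma'-\sigma\notin[\gamma,\rho-\gamma]$.

**Proof:** Let $T\ge4$ be an integer, to be fixed at the end. Choose an integer $K\ge3$ such that
$$(u-1)^2\le e^{-\rho T}\max(u^K,u^{-K})\qquad(u>0). \tag{2.9}$$
This is possible because $|u-1|\le se^s$ for $s=|\log u|$, and $\sup_{s\ge0}s^2e^{-(K-2)s}\to0$ as $K\to\infty$. Put
$$\varepsilon=\min(1/K,\gamma/8),\qquad N=T+K+3,\qquad j=k-(T+1)m.$$
Below, $m$ is large, and the constants $C,C'$ depend on $\gamma$ and $\rho$ but not on $T$.

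Define linear functionals $F,G$ on the span of $u^i$, $-j\le i\le n+1-j$, by $F(1)=G(1)=1$ and
$$\frac{F(u^{i+1})}{F(u^i)}=e^{f(j+i)-\sigma},\qquad\frac{G(u^{i+1})}{G(u^i)}=e^{g(j+i)-\sigma}.$$
By Lemma 2.1.1(a), both are nonnegative on functions that are nonnegative on $(0,\infty)$. We bound $G((u-1)^{2m})$ in two ways.

By (2.9) and condition 1,
$$F\bigl((u-1)^{2m}\bigr)\le e^{-\rho Tm}F(u^{Km}+u^{-Km})\le2e^{-\rho Tm+m}.$$
For $0\le i\le2m$ we have $F(u^i)\le e^m$, and condition 2 gives
$$|\log G(u^i)-\log F(u^i)|\le2me^{-\rho(T-2)m}\le1.$$
Hence $|G(u^i)-F(u^i)|\le4me^{m-\rho(T-2)m}$. The absolute values of the coefficients of $(u-1)^{2m}$ sum to $4^m$, so
$$G\bigl((u-1)^{2m}\bigr)\le e^{-\rho Tm+Cm}. \tag{2.10}$$

Now suppose $\tau=\sigma'-\sigma\in[\gamma,\rho-\gamma]$. Put $l=(T+3)m$, $w=\gamma/2$ and $v=ue^{-\tau}$. For all $u>0$,
$$u^l\left[1-e^{-wm}(v^m+v^{-m})\right]\le e^{(\tau+w)l}w^{-2m}(u-1)^{2m}. \tag{2.11}$$
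Indeed, the left side is positive only if $|\log u-\tau|<w$. In that case $u\le e^{\tau+w}$ and $u-1\ge\log u\ge w$.

Since $j+l=k+2m$, condition 3 gives $G(u^lv^{\pm m})\le e^{\varepsilon m}G(u^l)$. Thus $G$ of the left side of (2.11) is at least $G(u^l)/2$. Also, $g$ is nondecreasing and $g(j)\ge\sigma-2\varepsilon$, so $G(u^l)\ge e^{-2\varepsilon l}$. Combining these facts with (2.10), and using $\tau+w+2\varepsilon\le\rho-\gamma/4$, we obtain
$$\tfrac12\le w^{-2m}\exp\bigl\{(\rho-\gamma/4)(T+3)m-\rho Tm+Cm\bigr\}\le e^{(C'-\gamma T/4)m}.$$
Fixing $T>4(C'+1)/\gamma$ gives a contradiction. ∎

For $z>0$, let $\pi^z\in\Gamma_2$ be uniform on $[1-a,a]$, where $\operatorname{logit}a=z$. Let $I_n$ be the set of integers in $[0.96n,n]$. For $p<r$ and $k\in I_n$, let $\pi^{p,r,k}\in\Gamma_2$ be the mixture of $\pi^p$ and $\pi^r$ whose components have equal posterior weight at $x=k$.

**Lemma 2.4.3.** Fix a finite $Z\subset(0,3)$ and $\varepsilon>0$. For large $n$,
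$$|\operatorname{logit}\delta_{\pi^z}(x)-z|\le\varepsilon/2\qquad(z\in Z,\ x\in I_n).$$
Moreover, for $p<r$ in $Z$ and $x,k\in I_n$,
$$d(\pi^{p,r,k}|x,\ \pi^p|x)\le e^{-(r-p-\varepsilon)(k-x)}\quad\text{if }x\le k,$$
$$d(\pi^{p,r,k}|x,\ \pi^r|x)\le e^{-(r-p-\varepsilon)(x-k)}\quad\text{if }x\ge k.$$

**Proof:** Here $a<0.953$. On $[1-a,a]$ the log likelihood has derivative $(x-n\theta)/(\theta(1-\theta))\ge0.028n$. The posterior therefore concentrates at $a$, uniformly for $x\in I_n$. This proves the first assertion.

By (2.5), $\log(\mu_{\pi^z}(x+1)/\mu_{\pi^z}(x))$ lies between the logits of $\delta_{\pi^z}(x)$ and $\delta_{\pi^z}(x+1)$, and so is within $\varepsilon/2$ of $z$. The posterior log odds of $\pi^r$ against $\pi^p$ thus have increments at least $r-p-\varepsilon$ on $I_n$, and they vanish at $k$. Each distance is at most the posterior weight of the other component. ∎

**Proof of Theorem 2.4.1:**

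*Step 1: a window on which all reference rules are nearly constant.* Put $h=\alpha/8$ and $\gamma=\alpha h^2/10$. Let $Z$ consist of the eight points
$$p_*=1-h,\qquad p_i=1+ih^2,\quad q_i=2+ih^2\quad(i=0,1,2),\qquad q_*=2+2h^2+h.$$
Distinct points of $Z$ are at least $h^2\ge10\gamma$ apart. Choose $\varepsilon\le\gamma$, $N$ and $m_0$ so that Lemma 2.4.2 applies to each of the finitely many values
$$\rho=r-p-\gamma\quad\text{and}\quad\rho=\alpha(r-p)-\gamma\qquad(p<r\text{ in }Z).$$
All of these values are at least $9\gamma$.

Fix an admissible criterion and a large $n$. For $p\le q$ in $Z$, let $f_{pq}$ be the logit of its rule for $\{\pi^p,\pi^q\}$. These 36 functions are nondecreasing. On $I_n$, $f_{pq}$ takes values in $[p-\varepsilon/2,q+\varepsilon/2]\subset(0,3)$, so their total increase there is at most 108.

Divide $I_n$ into $\lceil216/\varepsilon\rceil$ nearly equal blocks. On one block, each function varies by at most $\varepsilon/2$. That block contains a window $[k-Nm,k+Nm]$ with $m\ge c_1n$, where $c_1>0$ depends only on $\alpha$. Put $\sigma_{pq}=f_{pq}(k)$.

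We assume $\Lambda_\alpha\le e^{\gamma m}$ and derive a contradiction. This proves the lower bound with $c=\gamma c_1$.

*Step 2: forbidden differences.* Let $p\le q\le r$ in $Z$, with $p<r$. Let $g$ be the logit of the rule for $\{\pi^q,\pi^{p,r,k}\}$. All logits concerned lie in $(0,3)$ on $I_n$, and on this range the logit function has Lipschitz constant less than 25. With $\rho=\alpha(r-p)-\gamma$, Lemma 2.4.3 gives, on the window,
$$|g(x)-f_{pq}(x)|\le25\Lambda_\alpha e^{-\rho(k-x)}\quad(x\le k),$$
$$|g(x)-f_{qr}(x)|\le25\Lambda_\alpha e^{-\rho(x-k)}\quad(x\ge k).$$
For large $n$ we have $25\Lambda_\alpha e^{-\rho m}\le\varepsilon/2$. Lemma 2.4.2 then applies with $f=f_{pq}$, $\sigma=\sigma_{pq}$ and $\sigma'=\sigma_{qr}$. It yields
$$\sigma_{qr}-\sigma_{pq}\notin[\gamma,\ \alpha(r-p)-2\gamma]. \tag{2.12}$$

If $q=p$, the requirement $L\le\delta_\Gamma\le U$ alone gives $|g(x)-f_{pp}(x)|\le25e^{-(r-p-\gamma)(k-x)}$ for $x\le k$ in the window. We may then take $\rho=r-p-\gamma$, and obtain
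$$\sigma_{pr}-\sigma_{pp}\notin[\gamma,\ r-p-2\gamma]. \tag{2.13}$$

*Step 3: a tournament.* We have $|\sigma_{pp}-p|\le\gamma$ and $\sigma_{pr}\in[p-\gamma,r+\gamma]$. By (2.13), $\sigma_{pr}$ is within $3\gamma$ of exactly one of $p$ and $r$. Say that this point *beats* the other. For $p<q<r$ we claim:

- (R) If $r-q\le\alpha(r-p)/2$ and $q$ beats $p$, then $q$ beats $r$.
- (L) If $q-p\le\alpha(r-p)/2$ and $q$ beats $r$, then $q$ beats $p$.

If (R) fails, then $\sigma_{qr}-\sigma_{pq}$ is within $6\gamma$ of $r-q$. Since $r-q\ge10\gamma$, it lies in $[4\gamma,\ 2(r-q)-4\gamma]$, contrary to (2.12). The proof of (L) is the same, with $q-p$ in place of $r-q$.

Among the three contests between $p_i$ and $q_i$, two are won on the same side. Suppose $q_i$ and $q_j$ win, with $i<j$. Then:

1. By (R) for $(p_i,q_i,q_j)$, $q_i$ beats $q_j$.
2. By (R) for $(p_j,q_j,q_*)$, $q_j$ beats $q_*$.
3. By (L) for $(q_i,q_j,q_*)$, $q_j$ beats $q_i$.

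The spacing conditions hold because $h+2h^2\le\alpha/2$ and $2h^2\le\alpha h/2$. Statements 1 and 3 contradict each other. If two of the $p_i$ win, use the mirror argument with $p_*$. The lower bound follows.

*Step 4: the upper bound.* Give each member $\pi$ of the pair a prior weight proportional to $1/\int\theta^n(1-\theta)^nd\pi$, and use the Bayes rule of this mixture. The posterior weight of $\pi$ at $x$ is proportional to $1/E$, where
$$E=\int\theta^{n-x}(1-\theta)^x\,d(\pi|x)\ \ge\ \int\theta^n(1-\theta)^nd\pi\ \ge\ \int_0^1\theta^n(1-\theta)^nd\theta\ \ge\ \frac{4^{-n}}{2n+1}.$$
The middle inequality holds because $\pi$ is a mixture of uniform distributions, possibly degenerate, centered at $\frac12$. With $E'$ defined likewise for the other member $\pi'$,
$$\delta_\Gamma(x)=\frac{E'\delta_\pi(x)+E\,\delta_{\pi'}(x)}{E+E'}.$$

Two pairs of posteriors at Hausdorff distance $t$ under $d$ can be matched member by member within distance $t$, listing a singleton twice. Each of $E$, $E'$ and the two posterior means then changes by at most $t$. The weight $E'/(E+E')$ changes by at most $(2n+1)4^nt/2$. The estimate therefore changes by at most
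$$t+(2n+1)4^nt/2\le(n+1)4^nt^\alpha.\qquad∎$$

**Example.** Let $a$ and $a'$ be the conditional $\Gamma$-minimax actions for two sets of posteriors at distance $t$ under $d$. The objective functions $a\mapsto\sup_PE_P(\theta-a)^2$ differ by at most $t$ on $[0,1]$, and each is $a^2$ plus a convex function. Adding the two optimality inequalities gives $2(a-a')^2\le2t$, so $\Lambda_{1/2}\le1$. By Theorem 2.4.1, for every large $n$ this criterion is inadmissible for some pair of symmetric unimodal priors. The same holds for every criterion $(1-\lambda)L+\lambda U$, even if $\lambda\in[0,1]$ depends on $n$ and $x$, since it has $\Lambda_1\le1$.

## 3. Regret Behavior

One could give up stability and construct an admissible rule separately for each family. We now ask how much of the conditional optimality of the midpoint can be retained in this way. The largest posterior regret of an action $a$, and its minimum over $a$, are
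$$\mathcal R(a,x)=\max\{(a-L(x))^2,\ (U(x)-a)^2\},\qquad\mathcal R^*(x)=\tfrac14\bigl(U(x)-L(x)\bigr)^2.$$
For $n\le2$, the midpoint is admissible and attains $\mathcal R^*$. For any $n$, the Bayes rule of an arbitrary member of $\Gamma$ has regret at most $4\mathcal R^*$. From $n=3$ on, this trivial guarantee is the best possible.

**Theorem 3.1.** Let $1\le\kappa<4$. For every $n\ge3$ there is a pair of priors for which no admissible rule satisfies
$$\mathcal R(\delta(x),x)\le\kappa\,\mathcal R^*(x)\quad\text{for all }x. \tag{3.1}$$
For all $n\ge n_0(\kappa)$, the pair can be taken from $\Gamma_2$.

**Proof:** Put $\beta=1-\sqrt\kappa/2>0$. Then (3.1) is equivalent to
$$L+\beta(U-L)\le\delta\le U-\beta(U-L). \tag{3.2}$$
Suppose an admissible rule satisfies (3.2) for each pair $\{\langle\frac12\rangle,Q_{1/2,1,\eta}\}$, with $Q$ as in (2.8). A subsequential limit as $\eta\to0$ has $\delta(0)=\delta(1)=\frac12<\delta(2)$ and $\delta(3)<1$. This contradicts (2.3) and proves the first assertion.

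For the second, fix a small $\gamma>0$. Take $\varepsilon\le\gamma$, $N$ and $m_0$ from Lemma 2.4.2 with $\rho=1-\gamma$, and fix a large integer $m_1\ge m_0$. For large $n$, put $k=\lfloor0.98n\rfloor$ and $\Gamma=\{\pi^1,\pi^{1,2,k}\}$.

Suppose an admissible rule satisfies (3.2), and let $g$ be its logit. It is nondecreasing, with values in $(0,3)$ on $I_n$. Hence one of the numbers $m=3^im_1$, $0\le i\le3/\varepsilon$, satisfies $g(k+3m)-g(k+m)\le\varepsilon$.

Apply Lemma 2.4.2 with $f=\operatorname{logit}\delta_{\pi^1}$, $\sigma=1$ and $\sigma'=g(k+m)$. Conditions 1 and 2 follow from Lemma 2.4.3 and $L\le\delta\le U$, as in the proof of (2.13). We conclude that
$$g(k+m)<1+\gamma\quad\text{or}\quad g(k+m)>2-2\gamma.$$
By Lemma 2.4.3 and the choice of $m_1$, the logits of $L(k+m)$ and $U(k+m)$ are within $\gamma$ of 1 and 2, respectively. If $\gamma$ is small enough in terms of $\beta$, this contradicts (3.2). ∎

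## 4. Conclusion

The favorable results for the midpoint depend on the particular families for which they were proved. They cannot be extended to all families by another interval criterion once $n\ge4$, or by another stable conditional criterion once $n\ge3$. For pairs of symmetric unimodal priors a real Bayes selection is available. However, every admissible selection has exponentially large worst-case sensitivity, and its worst-case regret ratio tends to that of following one prior arbitrarily.

Two questions remain. We have not decided whether a stable admissible criterion that uses the observation exists for $n=4$ or $5$. Also, Theorem 2.4.1 determines the order of $\log\Lambda_\alpha$ but not its constant.

## References

1. Betrò, B. and Ruggeri, F. (1992). Conditional Γ-minimax actions under convex losses, *Comm. Statist. Theory Methods*, **21**, 1051–1066.
2. DasGupta, A. and Studden, W. J. (1989). Frequentist behavior of robust Bayes estimates of normal means, *Statist. Decisions*, **7**, 333–361.
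3. Dietrich, F. (2019). A theory of Bayesian groups, *Noûs*, **53**, 708–736.
4. Genest, C., McConway, K. J. and Schervish, M. J. (1986). Characterization of externally Bayesian pooling operators, *Ann. Statist.*, **14**, 487–501.
5. Hampel, F. R. (1971). A general qualitative definition of robustness, *Ann. Math. Statist.*, **42**, 1887–1896.
6. Jafari Jozani, M. and Jafari Tabrizi, N. (2013). Intrinsic posterior regret gamma-minimax estimation for the exponential family of distributions, arXiv:1301.4628.
7. Johnson, B. M. (1971). On the admissible estimators for certain fixed sample binomial problems, *Ann. Math. Statist.*, **42**, 1579–1587.
8. Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York.
9. Lim, C. and Park, Y. (2026). Dynamically consistent statistical decisions, arXiv:2607.10519.
10. Ríos Insua, D., Ruggeri, F. and Vidakovic, B. (1995). Some results on posterior regret Γ-minimax estimation, *Statist. Decisions*, **13**, 315–331.
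11. Russell, J. S., Hawthorne, J. and Buchak, L. (2015). Groupthink, *Philosophical Studies*, **172**, 1287–1309.
12. Skibinsky, M. and Rukhin, A. L. (1989). Admissible estimators of binomial probability and the inverse Bayes rule map, *Ann. Inst. Statist. Math.*, **41**, 699–716.
13. Zen, M.-M. and DasGupta, A. (1993). Estimating a binomial parameter: is robust Bayes real Bayes? *Statist. Decisions*, **11**, 37–60. Section and equation numbers refer to Technical Report 90-63C, Department of Statistics, Purdue University.
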